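# The exact dimension limits for robust and fully efficient estimation in censored generalized log-gamma regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariates a robust and fully efficient estimator can handle in accelerated failure time regression with generalized log-gamma errors and right censoring. Full efficiency was known for a fixed number $p$ of covariates, given an $n^{1/2}$-consistent starting point. We construct an estimator, including its starting point, that is fully efficient for every linear contrast if $p=o(n(\log\log n)^2/\log n)$. No sparsity is assumed, and censoring may depend on the covariates in an unknown way. This order is optimal: if the shape parameter may be negative and $p$ is of larger order, no estimator of a slope converges uniformly at any polynomial rate. If censoring is independent of the covariates and follow-up is long enough, the exact condition is $p=o(n)$. Both efficiency results allow a fraction $o(n^{-1/2})$ of outlying responses, which is also optimal.

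## 1 Introduction

Generalized log-gamma (GLG) regression contains the lognormal, Weibull and gamma models for censored lifetimes. Its maximum likelihood (ML) estimator is efficient, but a few outliers can ruin it. Robust alternatives for parametric censored regression include those of Locatelli et al. (2011) and Ghosh and Basu (2014).

Agostinelli et al. (2015) extended the truncated maximum likelihood (TML) estimator of Marazzi and Yohai (2004) to this model. Their main result, Theorem 3, says that a one-step TML estimator has the same limit law as ML. The number $p$ of covariates is fixed, the sample contains no outliers, and the initial estimator must be $n^{1/2}$-consistent. For the initial slopes that they use, due to Salibian-Barrera and Yohai (2008), they state this last property as a conjecture.

When $p$ grows, ML and similar estimators have a bias of order $p/n$, and centered normal limits generally require $p=o(n^{1/2})$ (Portnoy, 1988). For smooth estimating equations, the jackknife reaches $p$ of order $n^{2/3}$, up to logarithms (Lin et al., 2024). Corrections based on U-statistics (Robins et al., 2008; Zhou et al., 2021) reach higher powers of $n$. The widest range we know of is $p\log^2n=o(n)$, obtained by Chang and Kuchibhotla (2026) for analytic functionals of a mean, such as least squares coefficients.

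In this paper we introduce a U-statistic version of the one-step TML estimator, called UTML, and find the exact range of full efficiency in two cases.

* **Case I.** Censoring may depend on the covariates. The critical dimension is $p^*=n(\log\log n)^2/\log n$.
* **Case II.** Censoring is independent of the covariates and has a heavier right tail than the response. This includes uncensored data. The critical dimension is $p^*=n$.

In each case UTML is fully efficient when $p=o(p^*)$, and a lower bound shows that the order $p^*$ cannot be increased. The conjecture mentioned above is bypassed by a different initial estimator, whose rate we prove.

Section 2 presents the model and the initial estimator. Section 3 defines UTML. Section 4 describes the lower bounds, and Section 5 discusses what remains open. Formal statements and proofs are in the Appendix.

## 2 The model and the initial estimator

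### 2.1 Generalized log-gamma regression

Put
$$V_\lambda(u)=\int_0^u(u-v)e^{\lambda v}\,dv .$$
This equals $(e^{\lambda u}-1-\lambda u)/\lambda^2$ for $\lambda\ne0$ and $u^2/2$ for $\lambda=0$. For $\theta=(\sigma,\lambda)$ and $\eta=(m,\theta)$, the GLG density $f(t;\eta)$ is proportional to $\exp\{-V_\lambda((t-m)/\sigma)\}$. Let $S$ be its survival function and $h=f/S$ its hazard, which is increasing because $f$ is log-concave. We also write
$$\Lambda=-\log S,\qquad \xi=\partial_t\log f,\qquad \dot\ell=\nabla_\eta\log h .$$

For $x\in\mathbb R^p$ let $\bar x=(1,x^\top)^\top$. The parameter is $\gamma=(b,\theta)\in\mathbb R^d$, where $b=(\mu,\beta)$ and $d=p+3$. Let $X$ be the $d\times3$ block diagonal matrix $\operatorname{diag}(\bar x,1,1)$, so that $X^\top\gamma=(\bar x^\top b,\theta)$.

Given $x$ and a censoring time $c\in(-\infty,\infty]$, the log-lifetime $y$ has density $f(\cdot\,;\eta_0)$, with $\eta_0=X^\top\gamma_0$. We observe $z=(x,y^*,\delta)$, where $y^*=\min(y,c)$ and $\delta=1\{y\le c\}$. The law of $z$ is denoted by $P$. The law of $x$ and the function $G(t)=P(c\ge t\mid x)$ are unknown. We assume that $\theta_0$ lies in a known compact set $\Theta\subset(0,\infty)\times\mathbb R$.

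### 2.2 Score functions and information

For a function $W(t)$, which may depend on $x$, put
$$\mathcal M_\eta(W)=\delta W(y^*)-\int_{-\infty}^{y^*}W(t)h(t;\eta)\,dt .$$
The usual counting process identities give, with $f=f(\cdot\,;\eta_0)$,
$$E[\mathcal M_{\eta_0}(W)\mid x]=0,\qquad \operatorname{Var}[\mathcal M_{\eta_0}(W)\mid x]=\int WW^\top fG\,dt. \tag{1}$$
The score is $s(z)=X\mathcal M_{\eta_0}(\dot\ell(\cdot\,;\eta_0))$ and the information is $\mathcal I=E_P\,ss^\top$. The limiting covariance in Agostinelli et al. (2015) is that of ML, namely $\mathcal I^{-1}$.

### 2.3 The initial estimator

Fix an integer $K\ge3$, which will later increase slowly with $n$. Divide the sample into two blocks of size $n_0=\lfloor n/K\rfloor$ and a third block of size $N=n-2n_0$.

With $\Lambda_\gamma=\Lambda(y^*;X^\top\gamma)$, define for any distribution $Q$
$$D(\gamma,Q)=\sup_{v\in\mathbb R^{p+1},\ 0\le t\le1}\Big|E_Q\,1\{v^\top\bar x\ge0\}\big[\delta1\{\Lambda_\gamma\le t\}-\min(\Lambda_\gamma,t)\big]\Big| .$$
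Let $Q_{n_0}$ be the empirical distribution of the first block. The *initial estimator* $\tilde\gamma=(\tilde b,\tilde\theta)$ minimizes $D(\gamma,Q_{n_0})$ over $\mathbb R^{p+1}\times\Theta$, up to $1/n_0$. This applies the minimum distance principle (Donoho and Liu, 1988) to cumulative martingale residuals (Lin et al., 1993).

Theorem 1 of the Appendix shows that, under a small fraction $\varepsilon$ of arbitrary outliers,
$$\|\tilde\gamma-\gamma_0\|\le C\varepsilon+O_p\big((d/n_0)^{1/2}\big). \tag{2}$$

## 3 The UTML estimator

### 3.1 Truncated estimating functions

Write $\tilde\eta=(\tilde m,\tilde\theta)=X^\top\tilde\gamma$. A tilde on $f$, $S$, $h$ or $\xi$ means evaluation at $\tilde\eta$. We reject extreme residuals and covariates by means of
$$W_1(t)=1\{\|\bar x\|\le Kd^{1/2}\}\,1\{|t-\tilde m|\le K\}\,\dot\ell(t;\tilde\eta).$$
Our estimating functions are entire in the location $m$. Their growth in the complex plane determines the admissible dimension.

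**Case I.** Take $W=W_1$ and
$$\psi(z;\eta)=\delta W(y^*)\frac{S(y^*;\eta)}{\tilde S(y^*)}-\int_{-\infty}^{y^*}W(t)\frac{f(t;\eta)}{\tilde S(t)}\,dt. \tag{3}$$
This equals $\mathcal M_\eta(WS/\tilde S)$. The factor $S$ removes the complex poles of the hazard.

**Case II.** Let $\hat G$ be the Kaplan–Meier estimator of $G$ from the first block. Put $W_2=W_11\{|\tilde m|\le K\}$ and
$$W(t)=W_2(t)-\frac{1\{K'\le t-\tilde m\le K'+1\}}{\hat G(t)\tilde h(t)}\int W_2\hat G\tilde h,\qquad \Gamma(t)=\int_{-\infty}^tW\hat G\tilde h .$$
The second cutoff $K'>K$ is specified in (8). The function $\Gamma$ vanishes outside $[\tilde m-K,\tilde m+K'+1]$. Take
$$\psi(z;\eta)=\mathcal M_{\tilde\eta}(W)+\frac{\delta\,\Gamma(y^*)}{\hat G(y^*)\tilde h(y^*)}\{\xi(y^*;\eta)-\tilde\xi(y^*)\}. \tag{4}$$
This combines inverse probability weighting (Robins and Rotnitzky, 1992) with the integration by parts used in score matching (Hyvärinen, 2005). The parameter enters only through $\xi$, which grows exponentially in $m$, whereas (3) grows doubly exponentially.

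In both cases $\psi(z;\tilde\eta)=\mathcal M_{\tilde\eta}(W)$. Let $\hat J$ be the average of $-X\nabla_\eta\psi(z;\tilde\eta)X^\top$ over the second block.

### 3.2 The higher order step

For a polynomial map $\Phi:\mathbb C^d\to\mathbb C^d$, write the power series solution of $\Delta=t\Phi(\Delta)$ as $\sum_{r\ge1}t^rT_r(\Phi)$. Thus $T_1(\Phi)=\Phi(0)$ and $T_2(\Phi)=\nabla\Phi(0)\Phi(0)$. In general, $T_r$ is a homogeneous polynomial of degree $r$ in the coefficients of $\Phi$. Let $T_r[\cdot,\dots,\cdot]$ be the associated symmetric multilinear form.

Given maps $\Phi_1,\dots,\Phi_N$ and $R=\lceil\log n\rceil$, define
$$\hat\Delta=\sum_{r=1}^R\binom Nr^{-1}\sum_{i_1<\dots<i_r}T_r[\Phi_{i_1},\dots,\Phi_{i_r}]. \tag{5}$$
Estimating the terms of a Taylor series by U-statistics follows the works cited in the Introduction. What we add is a variance bound, Lemma 3, that loses no logarithmic factor.

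### 3.3 The final estimator

Put $\rho_n=(p^*/n)^{1/2}$ and $r_n=(dp^*)^{1/4}/n^{1/2}$. If $p=o(p^*)$, then $(d/n)^{1/2}=o(r_n)$ and $r_n=o(\rho_n)$.

We treat $\theta$ by the discretization device of Le Cam (1986), so that analyticity in $\lambda$ is not needed. For each $\theta\in n^{-1/3}\mathbb Z^2$ with $|\theta-\tilde\theta|\le r_n$, proceed as follows.

1. Let $\psi^\theta(z;e,t)$ be the Taylor polynomial of degree $R$ in $e$ of
$$\psi(z;\tilde m+e,\theta)+\nabla_\theta\psi(z;\tilde m+e,\theta)\,t,\qquad (e,t)\in\mathbb C\times\mathbb C^2 .$$
2. Put $\phi(z,\Delta)=X\psi^\theta(z;X^\top\Delta)$. For the observations of the third block, put $\Phi_i(\Delta)=\Delta+\hat J^{-1}\phi(z_i,\Delta)$.
3. Compute $\hat\Delta(\theta)$ from (5). Its first term is the usual one-step correction.

Select the grid point $\theta$ for which the last two coordinates of $\hat\Delta(\theta)$ have the smallest norm. The *UTML estimator* is
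$$\hat\gamma=(\tilde b,\theta)+\hat\Delta(\theta).$$
If a step is undefined, or if the result is farther than $1/K$ from $\tilde\gamma$, we set $\hat\gamma=\tilde\gamma$. By (2), the error under arbitrary contamination is then at most $C\varepsilon+o_p(1)$, provided $K\to\infty$ and $Kd/n\to0$.

Theorem 2 of the Appendix is our main result. If $p=o(p^*)$, $\varepsilon=o(n^{-1/2})$ and $K\to\infty$ slowly enough, then for all deterministic unit vectors $a=a_n$,
$$\frac{n^{1/2}a^\top(\hat\gamma-\gamma_0)}{(a^\top\mathcal I^{-1}a)^{1/2}}\ \xrightarrow{\ \mathcal L\ }\ N(0,1). \tag{6}$$
For a fixed model with fixed $p$, it suffices that $E\bar x\bar x^\top$ be finite and nonsingular, and the outliers may be arbitrary. We then obtain the limit $N(0,\mathcal I^{-1})$ of Agostinelli et al. (2015) without any hypothesis on an initial estimator.

## 4 The largest admissible dimension

Theorem 3 of the Appendix shows that the logarithms in Case I belong to the problem. Suppose that $\lambda_0<0$. For each $\nu>0$ there is a constant $C_\nu$ such that, when
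$$p\ge C_\nu\,\frac{n(\log\log n)^2}{\log n}, \tag{7}$$
no estimator of a slope is uniformly accurate to within $n^{-\nu}$. This holds even though the model is correct, $\theta_0$ is known and there are no outliers.

The reason is that failures practically never occur more than a multiple of $\log\log n$ below the linear predictor. The censoring law can be changed in that region so as to disguise a shift of the failure law. Detecting the disguise requires an accurate linear predictor, and the predictor is known only to within about $(p/n)^{1/2}$.

Theorem 4 shows that $p=o(n)$ and $\varepsilon=o(n^{-1/2})$ are necessary for (6), even without censoring.

## 5 Concluding remarks

Full efficiency is compatible with robustness for an almost linear number of covariates, and the exact limit depends on what is known about censoring.

The results have some limits. The lower bound in Case I uses a negative shape, so the threshold is left open for parameter sets with $\lambda\ge0$ only. For growing $p$, arbitrary leverage points are covered by the bias bound but not by (6). The admissible growth of $K$ comes from a diagonal argument and is not explicit. Finally, we make no claim about computing cost or performance in small samples.

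## A Appendix

Norms of vectors and matrices are Euclidean and operator norms, and $\top$ never includes complex conjugation. The letters $C$ and $c_1$ denote positive constants that may change from line to line. We use four standard tools, all in Vershynin (2018): Bernstein's inequality with a net argument, Dudley's inequality, Gaussian concentration, and the bound $C(V/n)^{1/2}$ for the expected uniform deviation of an empirical measure over a class of VC dimension $V$.

### A.1 Assumptions and preliminary facts

The model may change with $n$, but $\Theta,\omega,\kappa_K,t_0,c_0,C_0$ and $G_*$ below do not.

* **A1** $\theta_0\in\Theta$.
* **A2** For all unit vectors $v$:
  * (i) $E[(v^\top\bar x)^21\{|v^\top\bar x|\ge t\}]\le\omega(t)<\infty$ for $t\ge0$, where $\omega(t)\to0$ as $t\to\infty$.
  * (ii) $E\exp[(v^\top\bar x)^21\{\|\bar x\|\le Kd^{1/2}\}/\kappa_K^2]\le2$ for every $K$.
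* **A3** $E[\bar x\bar x^\top1\{c\ge\bar x^\top b_0+t_0\}]\succeq c_0I$, where $c_0>0$.
* **A4** The observations are i.i.d. with law $Q=(1-\varepsilon)P+\varepsilon H$. The law $H$ is arbitrary, except that its covariates satisfy A2(ii).

Uniformly sub-Gaussian covariates satisfy A2. For bounded $p$, A2(ii) is automatic. A fixed model with $E\bar x\bar x^\top$ finite and nonsingular satisfies A2 and A3, as is seen by letting $t_0\to-\infty$.

Case II requires one more assumption.

* **B1** $c$ is independent of $x$, $G$ is continuous, and $\|b_0\|\le C_0$. Moreover $G\ge G_*$, where $G_*$ is positive and nonincreasing, and $\sup_{\theta\in\Theta}S(t;m,\theta)/G_*(t)\to0$ as $t\to\infty$ for every $m$.

Under B1 we choose $K'>K$ so that, for all $\eta=(0,\theta)$ with $\theta\in\Theta$,
$$\frac{S(K';\eta)}{h(K';\eta)\,G_*(K+K'+1)}\Big(\int_{-K}^K|\dot\ell|\,h\,dt\Big)^2\le\frac1K. \tag{8}$$

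**Lemma 1.**

(i) *Uniformly for $\theta$ in a compact set, each partial derivative of $f$ in $(t,\eta)$ is bounded by $Ce^{-c_1|t-m|}$. Also uniformly, $\int|\dot\ell|^2f\le C$ and $\int_{|t-m|>K}|\dot\ell|^2f\to0$ as $K\to\infty$.*

(ii) *If $\eta\ne\eta'$, then $h(\cdot\,;\eta)-h(\cdot\,;\eta')$ does not vanish identically on any interval. The same holds for $v^\top\dot\ell(\cdot\,;\eta)$ when $v\ne0$.*

(iii) *Under A1–A3, $c_1I\preceq\mathcal I\preceq CI$.*

**Proof.** (i) We have $|\partial_\lambda^jV_\lambda|\le|u|^jV_\lambda$ and $V_\lambda'=u+\lambda V_\lambda$. By convexity, $V_\lambda\ge c_1|u|-C$. Hence each derivative of $\exp\{-V_\lambda((t-m)/\sigma)\}$ is at most a polynomial in $V_\lambda$ times $e^{-V_\lambda}$. This gives smoothness of the normalizing constant and the first bound. It also shows that $\int|\nabla_\eta\log f|^2f$ is finite and continuous in $\theta$. That integral equals $\int|\dot\ell|^2f$ (Efron and Johnstone, 1990). Dini's theorem gives the uniform convergence of the tails.

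(ii) We have $\xi=\partial_th/h-h$, and $\xi$ is entire in $t$. So it suffices to prove both claims for $\xi$ on the whole line. The only real zero of $\xi$ is $m$, and
$$\xi(t;\eta)=-\frac{t-m}{\sigma^2}-\frac{\lambda(t-m)^2}{2\sigma^3}+O(|t-m|^3).$$
Thus $\xi$ determines $\eta$. Its derivatives in $m,\sigma,\lambda$ vanish at $t=m$ to the exact orders $0,1,2$, so they are linearly independent.

(iii) By (ii) and compactness, $\int_{m+t_0-1}^{m+t_0}\dot\ell\dot\ell^\top f\succeq c_1I$. The lower bound follows from (1) and A3. The upper bound follows from (i) and A2. ∎

### A.2 Consistency of the initial estimator

**Theorem 1.** *Assume A1, A2(i), A3 and $d/n_0\to0$. There are constants $\varepsilon_0,C>0$ such that (2) holds whenever the first block is i.i.d. from a law within total variation distance $\varepsilon\le\varepsilon_0$ of $P$.*

The proof rests on the following lemma.

**Lemma 2.** *Under A1, A2(i) and A3, $D(\gamma,P)\ge c_1\min(1,\|\gamma-\gamma_0\|)$ on $\mathbb R^{p+1}\times\Theta$, with $c_1$ independent of $p$.*

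**Proof.** Otherwise there is a sequence of models and parameters with $r=\|\gamma-\gamma_0\|>0$ and $D(\gamma,P)/\min(1,r)\to0$. Put $U=\bar x^\top(b-b_0)/r$ and $c'=c-\bar x^\top b_0$. Pass to a subsequence along which:

* $r\to r_*\in[0,\infty]$;
* $\theta$ and $\theta_0$ converge, and $(\theta-\theta_0)/r\to\dot\theta$;
* $(U,c')$ converges in law to $(U_*,c_*)$ in $\mathbb R\times[-\infty,\infty]$.

By A2(i), A3 and the portmanteau theorem,
$$P(c_*\ge t_0)\ge c_0,\qquad E[U_*^21\{c_*\ge t_0\}]\ge c_0(1-|\dot\theta|^2).$$
Therefore
$$P\{c_*\ge t_0,\ (U_*,\dot\theta)\ne0\}>0. \tag{9}$$

Let $q_t=\delta1\{\Lambda_\gamma\le t\}-\min(\Lambda_\gamma,t)$. A compactly supported $C^1$ function $\chi$ is an integral of indicators of half-lines. Hence
$$|E\chi(U)q_t|\le\|\chi'\|_1D(\gamma,P),\qquad 0\le t\le1. \tag{10}$$

Suppose first that $r_*<\infty$. For $0<t_1<t_2\le1$, the conditional mean of $q_{t_2}-q_{t_1}$ given $(x,c)$ is
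$$\int1\{u\le c',\ t_1<\Lambda(u;rU,\theta)\le t_2\}\,S(u;0,\theta_0)\{h(u;0,\theta_0)-h(u;rU,\theta)\}\,du .$$
The difference of hazards, divided by $r$, converges locally uniformly to a function $k(u,U)$. It is a difference quotient of $-h$ in the direction $(U,\dot\theta)$, or the directional derivative if $r_*=0$. For $U$ in the support of $\chi$, the range of integration is bounded and its endpoints converge uniformly.

We may therefore divide (10) by $r$ and pass to the limit. Since $\chi,t_1,t_2$ are arbitrary, almost surely
$$P(c_*\ge u\mid U_*)\,k(u,U_*)=0$$
for almost all $u$ in a left half-line. This contradicts (9) and Lemma 1(ii).

Suppose now that $r_*=\infty$, so that $\dot\theta=0$. By (9), we can choose $\chi\ge0$, supported in $(0,\infty)$ or in $(-\infty,0)$, with $\liminf E\chi(U)\delta>0$. In the first case $\Lambda_\gamma\to0$ in probability on the support of $\chi$, so $E\chi q_1=E\chi\delta+o(1)$. In the second case $\Lambda_\gamma\to\infty$ there when $\delta=1$, and $q_1\le0$ when $\delta=0$. Thus $E\chi q_1\le-E\chi\delta+o(1)$. Both cases contradict (10). ∎

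**Proof of Theorem 1.** The set $\{\Lambda_\gamma\le t\}$ is a half-space in $(x,y^*)$, and $\min(\Lambda_\gamma,t)=\int_0^t1\{\Lambda_\gamma>u\}du$. Intersections of three half-spaces in $(x,y^*,\delta)$ have VC dimension $O(d)$. The functions in the definition of $D$ are bounded by one. Therefore
$$\sup_\gamma|D(\gamma,Q_{n_0})-D(\gamma,P)|\le2\varepsilon+O_p((d/n_0)^{1/2}).$$
By (1), $D(\gamma_0,P)=0$. So $D(\tilde\gamma,P)\le4\varepsilon+O_p((d/n_0)^{1/2})$, and Lemma 2 completes the proof. ∎

### A.3 Asymptotic distribution of the UTML estimator

Put $s_i=s(z_i)$ if observation $i$ is drawn from $P$, and $s_i=0$ if it is drawn from $H$.

**Theorem 2.** *Assume A1–A4 with $\varepsilon=o(n^{-1/2})$. In Case I assume $p=o(n(\log\log n)^2/\log n)$. In Case II assume B1 and $p=o(n)$.*

*There is a sequence $\bar K_n\to\infty$, depending only on the sequences $p,\varepsilon$ and the fixed quantities in the assumptions, with the following property. If $K\to\infty$ and $K\le\bar K_n$, then for all deterministic unit vectors $a=a_n$,*
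$$n^{1/2}a^\top(\hat\gamma-\gamma_0)=n^{-1/2}\sum_{i=1}^na^\top\mathcal I^{-1}s_i+o_p(1), \tag{11}$$
*and (6) holds.*

We need two lemmas. For the first, fix $0<\rho\le1$ and give the polynomial maps of degree at most $R+1$ the norm
$$\|\Phi\|_\rho=\sup\{\|\Phi(\Delta)\|:\Delta\in\mathbb C^d,\ \|\Delta\|\le\rho\}.$$
If $\|\Phi\|_\rho<\rho/4$, Cauchy's inequality shows that $\Phi$ is a $1/2$-contraction of the ball of radius $\rho/2$. Its fixed point $T(\Phi)$ is holomorphic in $\Phi$, has norm at most $\|\Phi\|_\rho$, and equals $\sum_rT_r(\Phi)$.

**Lemma 3.** *Let $\Phi_1,\dots,\Phi_N$ be i.i.d. polynomial maps of degree at most $R+1$, with real coefficients and mean $\Phi$. Put $Y_i=\Phi_i-\Phi$. Suppose that, for a constant $A$,*
$$E|v^\top Y_1(\Delta)|^2\le A^2\qquad\text{for complex }\|v\|\le1,\ \|\Delta\|\le2\rho .$$
*Suppose also that $\|\Phi\|_\rho=o(\rho)$, $R\ge\log N$ and $d+R=o(N\rho^2)$. Then, uniformly over unit vectors $a$, the statistic (5) satisfies*
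$$E\Big|a^\top\Big\{\hat\Delta-T(\Phi)-\frac1N\sum_{i=1}^NY_i(T(\Phi))\Big\}\Big|^2=o(1/N).$$

**Proof.** Let $F=\sum_{r\le R}a^\top T_r$. Cauchy's inequality gives $\|T_r(\Phi)\|\le\rho(4\|\Phi\|_\rho/\rho)^r$. Hence $F(\Phi)-a^\top T(\Phi)=o(1/N)$.

Let $F_r$ be the $r$th derivative of $F$ at $\Phi$, divided by $r!$. Substituting $\Phi_i=\Phi+Y_i$ in (5) gives
$$a^\top\hat\Delta=F(\Phi)+\sum_{r=1}^RU_r,\qquad U_r=\binom Nr^{-1}\sum_{i_1<\dots<i_r}F_r[Y_{i_1},\dots,Y_{i_r}].$$
Terms with different index sets are orthogonal. Thus the $U_r$ are orthogonal, and
$$EU_r^2=\binom Nr^{-1}\sigma_r^2,\qquad \sigma_r^2=E|F_r[Y_1,\dots,Y_r]|^2 .$$

For a deterministic map $\Psi$ with $\|\Psi\|_\rho<\rho/4$, the derivative of $a^\top T$ at $\Psi$ in the direction $Y_1$ is
$$a^\top\{I-\nabla\Psi(T(\Psi))\}^{-1}Y_1(T(\Psi)). \tag{12}$$
As a function of $\Psi$ with values in $L^2$, this is holomorphic and bounded by $2A$. Its Taylor polynomial of degree $R-1$ at zero is the corresponding derivative of $F$. By Cauchy's inequality, that polynomial is bounded by $4A$ for $\|\Psi\|_\rho\le\rho/8$, and at $\Psi=\Phi$ it differs from (12) by $o(1)$. Since $\|\nabla\Phi(T(\Phi))\|\to0$, we get
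$$U_1=N^{-1}\sum_ia^\top Y_i(T(\Phi))+o(N^{-1/2})\quad\text{in }L^2 .$$
Applying Cauchy's inequality to the same polynomial on the ball of radius $\rho/16$ around $\Phi$ gives, for every deterministic map $Z$,
$$r^2E|F_r[Y_1,Z,\dots,Z]|^2\le16A^2(16\|Z\|_\rho/\rho)^{2(r-1)}. \tag{13}$$

The number $\sigma_r^2$ depends on the law of $Y_1$ only through its covariance, so we may compute it with Gaussian maps. Write $Y_1=\sum_j\zeta_je_j$, with real orthonormal random variables $\zeta_j$ and deterministic maps $e_j$. Let $Z=\sum_jZ_je_j$, where the $Z_j$ are independent standard *complex* normal variables, independent of $Y_1$. Wick's formula gives
$$E|F_r[Y_1,Z,\dots,Z]|^2=(r-1)!\sum_{j_1,\dots,j_r}|F_r[e_{j_1},\dots,e_{j_r}]|^2=(r-1)!\,\sigma_r^2. \tag{14}$$

The norm $\|Z\|_\rho$ is the supremum of the Gaussian process $\operatorname{Re}v^\top Z(\Delta)$, indexed by $(v,\Delta/\rho)$ in a product of two unit balls of $\mathbb C^d$. Its variance is at most $A^2$. By Cauchy's inequality on the ball of radius $2\rho$, it is $CA$-Lipschitz in $L^2$. Dudley's inequality and Gaussian concentration therefore give
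$$E\|Z\|_\rho^{2j}\le\{CA^2(d+j)\}^j,\qquad j\ge1 .$$
Combine this with (13), (14) and $\binom Nr^{-1}\le r!(2/N)^r$. We obtain
$$EU_r^2\le\frac CN\Big\{\frac{C(d+R)}{N\rho^2}\Big\}^{r-1}.$$
The sum over $r\ge2$ is $o(1/N)$. ∎

From now on $K$ is fixed, and constants may depend on it unless stated otherwise. Let $\mathcal E$ be the event that $\|\tilde\gamma-\gamma_0\|\le r_n/2$ and, in Case II, that
$$\sup_{t\le K+K'+1}|\hat G(t)-G(t)|\le(nr_n)^{-1/2}.$$

The probability of $\mathcal E$ tends to one. For $\tilde\gamma$ this is Theorem 1. For $\hat G$ and an uncontaminated sample, Bitouzé et al. (1999) prove that
$$P\Big\{n_0^{1/2}\sup_tP(y>t)\,|\hat G(t)-G(t)|>u\Big\}\le2.5\,e^{-2u^2+Cu}$$
with an absolute constant $C$. By A2 and B1, a fraction of the observations bounded away from zero is at risk throughout the interval considered, with probability tending to one. Replacing $O_p(n\varepsilon)$ observations then changes the product defining $\hat G$ by $O_p(\varepsilon)$. So the supremum is $O_p(n^{-1/2})$, which suffices because $r_n\to0$.

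**Lemma 4.** *Condition on the first block and suppose that $\mathcal E$ holds. Put $J=-E_PX\nabla_\eta\psi(z;\tilde\eta)X^\top$. Then*
$$\|E_PX\psi(z;\eta_0)\|=o(n^{-1/2}). \tag{15}$$
*Moreover, for numbers $e_K$ that tend to zero as $K\to\infty$,*
$$\|J-\mathcal I\|+\sup_{\|v\|=1}\big\|v^\top\{X\psi(z;\tilde\eta)-s(z)\}\big\|_{L^2(P)}\le e_K+o(1). \tag{16}$$

**Proof.** Let $E_\eta$ denote expectation given $x$ when $y$ has parameter $\eta$. In Case I, $E_\eta\psi(z;\eta)=0$ by (1).

In Case II, the identity $\tilde\xi=\tilde h'/\tilde h-\tilde h$ gives
$$\partial_t\{\Gamma(f/\tilde h-S)\}=W\hat G(f-S\tilde h)+\Gamma f(\xi-\tilde\xi)/\tilde h .$$
The integral of the left side is zero, so
$$E_\eta\psi(z;\eta)=\int(G-\hat G)\Big\{W(f-S\tilde h)+\frac{\Gamma(\partial_tf-f\tilde\xi)}{\hat G\tilde h}\Big\}dt .$$
The expression in braces has bounded support and vanishes at $\eta=\tilde\eta$. By Lemma 1(i), its gradient in $\eta$ is bounded.

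Thus, in both cases, $\eta\mapsto E_\eta\psi(z;\eta)$ vanishes at $\tilde\eta$ and has gradient $O((nr_n)^{-1/2})$. By Cauchy–Schwarz, the left side of (15) is $O((r_n/n)^{1/2})$. Differentiation at $\tilde\eta$ also gives
$$-E_{\tilde\eta}\nabla_\eta\psi(z;\tilde\eta)=\int W\dot\ell(t;\tilde\eta)^\top\tilde fG\,dt+o(1).$$

Now $\tilde\eta-\eta_0\to0$ in probability, the variables $|X^\top v|^2$ are uniformly integrable, and $W$, $\psi(z;\tilde\eta)$ and $\nabla_\eta\psi(z;\tilde\eta)$ are bounded. Hence, with $\dot\ell$ and $f$ evaluated at $\eta_0$,
$$J=E\Big[X\int W\dot\ell^\top fG\,dt\,X^\top\Big]+o(1).$$
For the same reasons, $v^\top X\{\psi(z;\tilde\eta)-\mathcal M_{\eta_0}(W)\}\to0$ in $L^2(P)$, uniformly in unit $v$. By (1) and Cauchy–Schwarz, the left side of (16) is at most $o(1)$ plus a constant independent of $K$ times
$$\sup_{\|v\|=1}\Big(E\,|X^\top v|^2\int|W-\dot\ell|^2fG\,dt\Big)^{1/2}.$$

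The covariates rejected by the indicators in $W$ have probability $O(K^{-2})$, by Markov's inequality. Their contribution tends to zero as $K\to\infty$, by A2(i). For the other covariates the inner integral is bounded. Up to a term that tends to zero in probability, it is at most $2\int_{|t-m|>K}|\dot\ell|^2f+2/K$, where (8) is used in Case II. Lemma 1(i) completes the proof. ∎

**Proof of Theorem 2.** Take $K$ so large that $J^{-1}$ is bounded for large $n$, which is possible by (16) and Lemma 1(iii). Bernstein's inequality and a net argument give $\|\hat J-J\|=O_p((d/n_0)^{1/2})+O(\varepsilon)$. We condition on the first two blocks, and assume $\mathcal E$ and $\|\hat J-J\|=o(1)$.

Put $\rho=(r_n\rho_n)^{1/2}$. Then $r_n=o(\rho)$, $\rho=o(\rho_n)$ and $d+R=o(N\rho^2)$. The bounds below are uniform over the grid points $\theta$.

*Step 1: Taylor coefficients.* As functions of $e$, $\psi(z;\tilde m+e,\theta)$ and its first two $\theta$-derivatives are entire. By the formula for $V_\lambda$, they are bounded, for all $z$, by
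$$\exp\{C\exp(C|e|)\}\ \text{ in Case I},\qquad C\exp(C|e|)\ \text{ in Case II}.$$
For real $e$, the second bound also holds in Case I, by Lemma 1(i).

In Case I we have $\rho_nj^{1/2}\le C\log(j+2)$ for $1\le j\le R+1$. So in both cases, for these $j$ and a small $c_1$, the functions are bounded by
$$\exp(Cj)\quad\text{on the disc}\quad|e|\le\max(1,c_1\rho_nj^{1/2}). \tag{17}$$
Their $j$th Taylor coefficients are therefore at most $Cj^{-j/2}(C/\rho_n)^{j-1}$.

By A2(ii) and Hölder's inequality, for unit $v$ the variable $|X^\top v|\,|X^\top\Delta|^j1\{\|\bar x\|\le Kd^{1/2}\}$ has $L^2$ norm at most $C(Cj^{1/2}\|\Delta\|)^j$. This holds under both $P$ and $H$. Hence the homogeneous part $\phi_j$ of degree $j\ge1$ of $\phi$ satisfies
$$\|v^\top\phi_j(z,\Delta)\|_{L^2}\le C\|\Delta\|\,(C\|\Delta\|/\rho_n)^{j-1}. \tag{18}$$
For $\|\Delta\|\le2\rho$, the sum of these bounds is $O(\rho)$ over $j\ge1$ and $o(\rho)$ over $j\ge2$. The constant term has bounded $L^2$ norm.

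*Step 2: the value at the true parameter.* Put $\Delta_0=\gamma_0-(\tilde b,\theta)$, so that $\|\Delta_0\|\le2r_n$. Let $\varsigma=c_1\rho_n(R+1)^{1/2}$. For real $e$, the remainder after degree $R$ is at most
$$\exp(C|e|)\,(C|e|/\varsigma)^{R+1}.$$
For $|e|\le\varsigma/2$ this follows from (17) with $j=R+1$. For $|e|>\varsigma/2$, bound the polynomial by (17) and the function by its bound on the real line.

At $e=\bar x^\top(b_0-\tilde b)$, this remainder contributes at most $(Cr_n/\rho_n)^{R+1}=O(1/n)$ to $E_P\phi(z,\Delta_0)$. Linearization in $\theta$ contributes $O(|\theta-\theta_0|^2)$. Replacing $P$ by $Q$ contributes $O(\varepsilon)$, by Step 1. With (15), this gives
$$\|E_Q\phi(z,\Delta_0)\|\le C|\theta-\theta_0|^2+o(n^{-1/2}). \tag{19}$$

Let $\Phi=E_Q\Phi_i$. By (19), $\|\Phi(\Delta_0)\|=O(r_n)$. Also
$$\nabla\Phi(0)=I-\hat J^{-1}\{J+O(r_n+\varepsilon)\}=o(1).$$
Together with (18), this gives $\|\Phi\|_\rho=o(\rho)$, so Lemma 3 applies. The contraction property gives $\|T(\Phi)-\Delta_0\|\le2\|\Phi(\Delta_0)-\Delta_0\|$.

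Write $\Psi_i=X_i\psi(z_i;\tilde\eta_i)$. By (18), $a^\top Y_i(T(\Phi))$ differs from $a^\top J^{-1}(\Psi_i-E_Q\Psi_i)$ by a centered variable of $L^2$ norm $o(1)$. Therefore
$$a^\top\{\hat\Delta(\theta)-\Delta_0\}=\frac1N\sum_{i=1}^Na^\top J^{-1}(\Psi_i-E_Q\Psi_i)+O(|\theta-\theta_0|^2)+o(n^{-1/2}), \tag{20}$$
where the middle term is deterministic and the last is measured in $L^2$.

*Step 3: the selected grid point.* Let $\iota=n^{-1/3}$, and note that $\iota=o(r_n)$. By (20), the last two coordinates of $\hat\Delta(\theta)$ equal
$$\theta_0-\theta+O(|\theta-\theta_0|^2)+\zeta_\theta,\qquad E|\zeta_\theta|^2\le C/n .$$
Sum Chebyshev's inequality over the planar grid. With probability $1-O(n^{-1/3}\log n)$, we have $|\zeta_\theta|\le\max(\iota,|\theta-\theta_0|)/8$ for every $\theta$.

On this event, the grid point nearest to $\theta_0$ gives a norm of at most $2\iota$. Any point with $|\theta-\theta_0|>4\iota$ gives a larger norm. So the selected point is one of boundedly many nonrandom points, each with $|\theta-\theta_0|^2=o(n^{-1/2})$.

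For each of them, Lemma 3 applied to the coordinate vectors gives $E\|\hat\Delta-T(\Phi)\|^2=O(d/n)$. Hence the fallback to $\tilde\gamma$ has probability tending to zero. It follows that $a^\top(\hat\gamma-\gamma_0)$ equals the average in (20) plus $o_p(n^{-1/2})$.

*Step 4: letting $K$ increase.* By (16), $n^{1/2}$ times that average differs from the leading term of (11) by at most $C(e_K+K^{-1/2})+o(1)$ in $L^2$. Here $C$ does not depend on $K$, and $K^{-1/2}$ accounts for the first two blocks.

Let $\alpha_n(K)$ be the supremum, over admissible models and unit vectors $a$, of the mean of $\min(1,|\text{remainder in (11)}|)$. The sequence of models above was arbitrary, so $\alpha(K)=\limsup_n\alpha_n(K)$ tends to zero as $K\to\infty$. Choose $\bar K_n\to\infty$ so slowly that $\alpha_n(K)\le\alpha(K)+1/K$ for all $3\le K\le\bar K_n$. This proves (11).

Finally, restrict $\dot\ell$ in the score to $|t-\bar x^\top b_0|\le K$ and $\|\bar x\|\le Kd^{1/2}$. For each $K$, this turns $a^\top\mathcal I^{-1}s$ into a uniformly sub-Gaussian variable. By (1), A2(i) and Lemma 1, the change in $L^2$ tends to zero uniformly as $K\to\infty$. So Lindeberg's condition holds, and (6) follows. ∎

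### A.4 Optimality of the conditions

#### A.4.1 Censoring that depends on the covariates

Fix $\theta_0$ with $\lambda_0<0$. Let $\mathcal P_n$ be the class of uncontaminated models with this $\theta_0$ in which the covariates are independent, $x_1$ is uniform on $\{-1,1\}$, the others are standard normal, and A3 holds with $t_0=0$ and $c_0=1/3$.

**Theorem 3.** *For every $\nu>0$ there is a constant $C_\nu$ such that (7) implies*
$$\liminf_{n\to\infty}\ \inf_{\hat\beta_1}\ \sup_{P\in\mathcal P_n}P^n\big(|\hat\beta_1-\beta_{01}|>n^{-\nu}\big)\ge\frac12,$$
*where the infimum is over all estimators of the first slope.*

The proof compares two mixtures, following Le Cam. It uses a perturbation that is almost annihilated by smoothing, as in lower bounds for deconvolution (Fan, 1991).

Rescale the response so that $\sigma_0=|\lambda_0|$. The error density is then $f(u)\propto\exp\{-k(u+e^{-u})\}$, with $k=\lambda_0^{-2}$, and its hazard is at most $k$. Put
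$$\tau=n^{-\nu/2},\qquad r=\lceil(\nu/10)\log n\rceil,\qquad L=2\log\log n .$$
Write $f_\tau=f(\cdot-\tau)$, and similarly $S_\tau$ and $h_\tau$. Let $\mathsf U$ be the shift operator
$$(\mathsf Ug)(u)=g\big(u+(2L+2)/r\big).$$
Let $G_0(u)=\exp(-e^u)$. An error with density $f$, censored according to $G_0$, has the joint density
$$g_0(u,1)=G_0f,\qquad g_0(u,0)=e^uG_0S,$$
where the second argument is $\delta$. Below, $B$ denotes a fixed power of $\log n$, which may increase from line to line.

**Lemma 5.** *For large $n$ there are a survival function $G_1$, with $G_1(\tau)\ge1/3$, and a probability density $\bar g(u,\delta)$ with the following properties.*

(i) *The density $g_1$ of an error with density $f_\tau$, censored according to $G_1$, satisfies $\|g_1-\bar g\|_1=O(n^{-2})$.*

(ii) *$\bar g-g_0=(I-\mathsf U)^r\varphi$ for a function $\varphi$ with $\|\varphi\|_1\le1$.*

(iii) *For $g\in\{g_0,\bar g\}$ and $1\le l\le r$, the variable $\partial_u^lg/g$ has mean zero under $g$. Its $L^2(g)$ norm is at most $B^l$, and is at most $C$ when $l=1$.*

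**Proof.** Convolve the indicator of $[-L-\frac12,L+\frac12]$ with $r+2$ centered uniform densities of width $1/(r+2)$. The result $\chi$ equals one on $[-L,L]$ and vanishes outside $[-L-1,L+1]$. It satisfies $|\chi^{(l)}|\le(2r+4)^l$ for $l\le r+1$. Put
$$\mathcal D=\chi\,G_0\,(S_\tau f/f_\tau-S).$$

We need bounds at complex points $u'$. The representation
$$S(u')=Ce^{-ku'}\int_0^1v^{k-1}\exp(-kve^{-u'})\,dv$$
shows that $|S(u')|\le CS(u)$ for real $u$ with $|u'-u|\le1$. Also
$$f/f_\tau=\exp[k\{(e^\tau-1)e^{-u}-\tau\}].$$
Cauchy's inequality on discs of radius $e^{-L-1}$ and Leibniz's rule now give $|\mathcal D^{(l)}|\le\tau B^{l+1}G_0$ for $0\le l\le r+1$.

Consider the polynomial, familiar from Daubechies (1988),
$$\Pi(\zeta)=(1-\zeta)^r\sum_{j<r}\binom{r+j-1}j\zeta^j .$$
The sum is the truncated series of $(1-\zeta)^{-r}$, and its coefficients add up to at most $4^r$. So $\Pi-1$ contains only the powers $r,\dots,2r-1$, and the absolute values of the coefficients of $\Pi$ add up to at most $8^r$.

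Put $\mathcal R=\Pi(\mathsf U)\mathcal D$. Then $\mathcal R=\mathcal D$ on $[-L,L]$, and $\mathcal R$ is supported in $[-5L-5,L+1]$. On that interval, $S$ and $e^uS$ are at least $1/B$. Since $G_0$ decreases and $\tau8^r\le8n^{-\nu/4}$,
$$|\mathcal R^{(l)}|\le n^{-\nu/5}B^l\min\{G_0S,\ g_0(\cdot,0)\},\qquad0\le l\le r+1. \tag{21}$$

Define
$$G_1=\frac{G_0S+\mathcal R}{S_\tau},\qquad\bar g(\cdot,1)=g_0(\cdot,1),\qquad\bar g(\cdot,0)=g_0(\cdot,0)-\mathcal R' .$$
By (21), $\bar g/g_0\to1$ uniformly, so $\bar g$ is a probability density. Differentiation gives
$$-G_1'S_\tau=\bar g(\cdot,0)+G_0f-G_1f_\tau. \tag{22}$$
On $[-L,L]$ we have $G_1f_\tau=G_0f$. For $|u|>L$ we have $h_\tau\le e^u/4$, so that
$$G_1f_\tau\le2G_0Sh_\tau\le g_0(\cdot,0)/2 .$$
Hence (22) is nonnegative, and $G_1$ decreases from one to zero. Moreover $G_1(\tau)\to e^{-1}>1/3$.

Since $e^L=\log^2n$, the integrals of $G_0f$ and $G_0Sh_\tau$ over $|u|>L$ are $O(n^{-2})$. With (22), this proves (i). Property (ii) follows from the factorization of $\Pi$, because $4^r\|\mathcal D'\|_1\to0$.

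For (iii), we have $|g_0(u',\delta)|\le Cg_0(u,\delta)$ on a disc around $u$. Its radius is $e^{-|u|}$ for $\delta=1$ and $\min(1,e^{-u})$ for $\delta=0$. Wherever the radius shrinks, $g_0$ decays doubly exponentially. Cauchy's inequality and integration therefore give
$$\|\partial_u^lg_0/g_0\|_{L^2(g_0)}\le(Cl)^{Cl}.$$
This proves the bounds for $g_0$, and (21) transfers them to $\bar g$. The means vanish because all the derivatives involved tend to zero at $\pm\infty$. ∎

**Proof of Theorem 3.** Let $q=\lceil C_\nu n(\log\log n)^2/\log n\rceil-1$, and let $w$ consist of $q$ of the normal covariates. Give their slopes $\alpha$ the prior $N(0,I_q/n)$, with density $\pi$. The slopes of the other normal covariates are zero. Let $c=w^\top\alpha+c'$, where the conditional law of $c'$ depends only on $x_1$. Consider two hypotheses.

* Under the first, $\mu_0=\beta_{01}=0$, and $c'$ has survival function $G_0$.
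* Under the second, $\mu_0=\beta_{01}=\tau/2$. The survival function of $c'$ is $G_1$ if $x_1=1$ and $G_0$ if $x_1=-1$.

All these models belong to $\mathcal P_n$. The two slopes differ by much more than $n^{-\nu}$, also in the original units. It therefore suffices to show that the total variation distance between the two mixtures tends to zero.

Condition on the values of $x_1$. The pair $(y^*-w^\top\alpha,\delta)$ has density $g_0$, except when $x_1=1$ under the second hypothesis, where it has density $g_1$. By Lemma 5(i), we may replace $g_1$ by $\bar g$ at a total cost of $O(1/n)$. We then change $g_0$ to $\bar g$ for one observation at a time.

Consider the change at observation $i$, and put
$$\Xi(\alpha)=\pi(\alpha)\prod_{j\ne i}g_{[j]}(y_j^*-w_j^\top\alpha,\delta_j),\qquad g_{[j]}\in\{g_0,\bar g\}.$$
Given the covariates, the mixture density changes by
$$\int\Xi(\alpha)\,[(I-\mathsf U)^r\varphi](y_i^*-w_i^\top\alpha,\delta_i)\,d\alpha .$$
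Let $v=w_i/\|w_i\|^2$. Translating $\alpha$ along $v$ transfers the $r$th difference from $\varphi$ to $\Xi$. So the $L^1$ norm of the change is at most
$$\{(2L+2)/r\}^r\,\|\partial_v^r\Xi\|_1, \tag{23}$$
where the last norm integrates over $\alpha$ and the other responses.

Except with probability $e^{-c_1q}$, we have $\|v\|^2\le2/q$. Fix such a $w_i$, and average over the other $w_j$. By Leibniz's rule, $\partial_v^r\Xi/(r!\,\Xi)$ is the coefficient of $\zeta^r$ in $A_0\prod_{j\ne i}(1+A_j)$, where
$$A_0=\sum_{l=0}^r\frac{\zeta^l\partial_v^l\pi}{l!\,\pi},\qquad A_j=\sum_{l=1}^r\frac{(-\zeta w_j^\top v)^l}{l!}\,\frac{\partial_u^lg_{[j]}}{g_{[j]}} .$$
Under the joint law defined by $\Xi$, the vector $\alpha$, the $w_j$ and the censored residuals are independent. Thus the factors are independent, and $EA_j=0$ for $j\ge1$.

Take $|\zeta|^2=rq/n$, so that $|\zeta|^2\|v\|^2\le2r/n$. Orthogonality of the Hermite polynomials gives
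$$E|A_0|^2\le\exp(n|\zeta|^2\|v\|^2)\le e^{2r}.$$
Lemma 5(iii) gives $E|A_j|^2\le Cr/n$. Hence the product has second moment at most $e^{Cr}$. By Cauchy's formula,
$$E\|\partial_v^r\Xi\|_1\le r!\,e^{Cr}(rq/n)^{-r/2}.$$
The mean of (23) is therefore at most
$$\Big(\frac{CL^2n}{rq}\Big)^{r/2}\le\Big(\frac{C}{\nu C_\nu}\Big)^{r/2},$$
where $C$ does not depend on $C_\nu$. For large $C_\nu$ this is at most $n^{-2}$. Summing over at most $n$ changes completes the proof. ∎

#### A.4.2 The case without censoring

**Theorem 4.** *Consider the uncensored models with $\theta_0=(1,0)$, $x\sim N(0,I_p)$ and $\|b_0\|\le C_0$, where $C_0>0$. Allow any contamination of fraction $\varepsilon$ that leaves the law of $x$ unchanged. Suppose that some estimator satisfies (6), for the intercept and the first slope, along every sequence of such models. Then $p=o(n)$ and $\varepsilon=o(n^{-1/2})$.*

**Proof.** Take $H=P$, $\mu_0=0$ and $\beta_{01}=\pm n^{-1/2}$. The efficient variance for this slope is one. By (6), the sign of its estimator is correct with probability tending to $\mathsf F(1)$, uniformly in the other slopes, where $\mathsf F$ is the standard normal cdf.

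Give $q=\min(p-1,n)$ other slopes the prior $N(0,\kappa I_q/n)$, and set the rest to zero. Take $\kappa\le1/6$ so small that $\|b_0\|\le C_0$ with probability tending to one. Let $\mathbb X$ be the $n\times q$ design matrix of these slopes, let $\mathsf x$ be the column of the first covariate, and put $A=\kappa\mathbb X\mathbb X^\top/n$.

Given the design, the responses are normal with mean $\pm n^{-1/2}\mathsf x$ and covariance $I+A$. The best rule for guessing the sign succeeds with probability
$$E\,\mathsf F\big(\{\mathsf x^\top(I+A)^{-1}\mathsf x/n\}^{1/2}\big).$$
Since $(I+A)^{-1}\preceq I-A+A^2$,
$$E\operatorname{tr}(I+A)^{-1}\le n-\kappa q+3\kappa^2q\le n-\kappa q/2 .$$
By Jensen's inequality, the success probability is at most $\mathsf F(\{1-\kappa q/(2n)\}^{1/2})$. Hence $q/n\to0$, that is, $p=o(n)$.

Now take zero slopes and the two intercepts $0$ and $t=\min(\varepsilon,n^{-1/2})$. The two response densities $f_0,f_t$ satisfy
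$$(1-\varepsilon)\int\max(f_0,f_t)\le(1-\varepsilon)(1+t)\le1 .$$
So a single distribution is an admissible contamination of both models. The limit (6) can hold for both only if $n^{1/2}t\to0$, which means $\varepsilon=o(n^{-1/2})$. ∎
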